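\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat\Sigma}

\title{Gap-Free Robust Sparse and Constrained PCA\\ with Optimal Error under Huber Contamination}
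\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal component analysis (PCA) for a Gaussian with an arbitrary unknown covariance, when an $\eps$-fraction of the samples are outliers in Huber's model. We show that any algorithm for maximizing variance over a constraint set can be made robust, as a black box, at an additive loss of $O(\eps)$ in its approximation ratio. This loss is information-theoretically optimal. As a consequence, if the top $r$ eigenvectors are $k$-sparse, then a $1-O(\eps)$ fraction of their variance can be captured in polynomial time from $O(k^2\log(d)\log^2(1/\eps)/\eps^2)$ samples, for every $r$ and with no eigengap. In the dense case, $O(d/\eps^2)$ samples suffice, and the top component can be found in time $nd\cdot\mathrm{poly}(\log(n)/\eps)$. Earlier polynomial-time algorithms either lost $\eps\log(1/\eps)$ or assumed a single spike of restricted strength on top of the identity. We also obtain the optimal error for every spike strength. These results answer both questions on PCA left open by Diakonikolas, Kane, Karmalkar, Pensia and Pittas (2024). Our filter may discard a constant fraction of the inlier mass, but it keeps the inliers exactly Gaussian, and its bias can be removed without knowing their covariance.
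\end{abstract}

\section{Introduction}

A single misplaced sample can determine the top eigenvector of an empirical covariance matrix. Making PCA resistant to outliers was therefore one of the first goals of algorithmic robust statistics \cite{XCM13,DK23}. We study this task in Huber's model \cite{Hub64}.

\begin{definition}[Huber Contamination]
An \emph{$\eps$-corrupted sample} from a distribution $P$ consists of i.i.d.\ draws from $(1-\eps)P+\eps P'$, where $P'$ is unknown and arbitrary. Draws from $P$ are \emph{inliers}, and draws from $P'$ are \emph{outliers}.
\end{definition}

When the top eigenvalues are close together, the top eigenvector cannot be identified. The standard goal is then to capture as much variance as possible.

\begin{definition}[Gap-Free Robust PCA]
Given an $\eps$-corrupted sample from $\cN(0,\Sigma)$ on $\R^d$, where $\Sigma\succeq0$ is unknown and arbitrary, find a unit vector $\widehat v$ whose \emph{error} $1-\widehat v^\top\Sigma\widehat v/\|\Sigma\|_\op$ is small.
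\end{definition}

With unlimited computation, the best possible error is $\Theta(\eps)$. The known polynomial-time algorithms achieve $O(\eps\log(1/\eps))$ \cite{JLT20,DKPP23a,JKL24}. The logarithm can be removed by learning all of $\Sigma$ \cite{DKK18}, but that algorithm takes time quasi-polynomial in $1/\eps$. Moreover, there is evidence that learning $\Sigma$ robustly and efficiently takes about $d^2$ samples, even in operator norm \cite{DKS17}.

Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKK24} reached the optimal error in polynomial time for the spiked model $\Sigma=I+\rho vv^\top$, with $\rho$ known and $\eps\log(1/\eps)\lesssim\rho<1$. If $v$ is $k$-sparse, they need only about $k^2\log(d)/\eps^2$ samples. Their method relies on knowing the covariance away from the spike. They asked whether the restriction on the spike can be removed, and whether robust sparse PCA is possible in the gap-free setting.

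\begin{question}
Can error $O(\eps)$ be achieved in polynomial time for arbitrary $\Sigma$, from a number of samples linear in $d$? Do $\mathrm{poly}(k,\log d,1/\eps)$ samples suffice when the top eigenvectors are $k$-sparse?
\end{question}

Sparsity is one of many constraints placed on principal components. Others include non-negativity and group or graph structure, and each comes with its own algorithms.

\begin{question}
Can every algorithm for constrained PCA be made robust with optimal error?
\end{question}

We show that the answer to both questions is yes.

\subsection{Our Results}

Throughout, $d\ge2$, the rate $\eps$ is below a small absolute constant, and $C$ denotes a large absolute constant. An unknown mean can be removed by replacing pairs of samples with $(x-x')/\sqrt2$, which at most doubles $\eps$.

For $k,r\in[d]$, let $\OPT_{k,r}$ be the maximum of $\sum_{j\le r}u_j^\top\Sigma u_j$ over orthonormal $k$-sparse vectors $u_1,\dots,u_r$. Their supports may differ.

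\begin{theorem}[Gap-Free Robust Sparse PCA]\label{thm:sparse}
There is a $\mathrm{poly}(nd)$-time algorithm that, given $k$, $r$ and an $\eps$-corrupted sample from $\cN(0,\Sigma)$ of size
\[
n\ge \frac{C}{\eps^2}\min\big\{k^2\log(d)\log^2(1/\eps),\ d\big\},
\]
outputs orthonormal vectors $\widehat v_1,\dots,\widehat v_r$ such that, with probability at least $0.9$,
\[
\sum_{j\le r}\widehat v_j^\top\Sigma\widehat v_j\ge(1-O(\eps))\,\OPT_{k,r}.
\]
\end{theorem}

No assumption is made on $\Sigma$. If its top $r$ eigenvectors are $k$-sparse, and in particular if $k=d$, then $\OPT_{k,r}$ is the sum of its top $r$ eigenvalues. The error is optimal (Proposition~\ref{prop:it}), and the sample size does not depend on $r$. Even without outliers, a spike of strength $\Theta(\eps)$ requires $\Omega(d/\eps^2)$ samples in the dense case \cite{VL12}. For $k\ll\sqrt d$, reductions from planted clique indicate that efficient algorithms need about $k^2/\eps^2$ samples \cite{BR13,BB19}.

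As in the formulation of \cite{DKK24}, the output of Theorem~\ref{thm:sparse} is not required to be sparse. Our next result respects the constraint exactly. For a compact set $\cV\subset\R^d$, an \emph{$\alpha$-approximation algorithm for $\cV$} takes any matrix $S\succeq0$ and returns $v\in\cV$ with $v^\top Sv\ge\alpha\max_{u\in\cV}u^\top Su$.

\begin{theorem}[Black-Box Robust Constrained PCA]\label{thm:bb}
Let $\cA$ be an $\alpha$-approximation algorithm for $\cV$. Let $\OPT=\max_{v\in\cV}v^\top\Sigma v>0$ and $\omega=\E\max_{v\in\cV}|v^\top X|/\sqrt{\OPT}$, where $X\sim\cN(0,\Sigma)$. Given an $\eps$-corrupted sample from $\cN(0,\Sigma)$ of size $n\ge C\omega^2\log^2(1/\eps)/\eps^2$, one can compute, with $O(n^2)$ calls to $\cA$ and $\mathrm{poly}(nd)$ further time, a vector $\widehat v\in\cV$ such that, with probability at least $0.9$,
\[
\widehat v^\top\Sigma\widehat v\ge(\alpha-O(\eps))\,\OPT .
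\]
If $\cV$ consists of $k$-sparse vectors and $n\ge Ck\log(ed/k)\log^2(1/\eps)/\eps^2$, then the same algorithm achieves the ratio $\alpha(1-O(\eps))$.
\end{theorem}

Up to the factor $\log^2(1/\eps)$, this is the sample size at which the \emph{clean} empirical covariance becomes $\eps$-accurate on $\cV\times\cV$ \cite{KL17}. The only oracle needed is one for the outlier-free optimization problem, and the reduction does not need to know $\eps$.

For the top component in the dense case, there is a faster algorithm.

\begin{theorem}[Nearly-Linear Time]\label{thm:fast}
There is an algorithm that, given $\eps$ and an $\eps$-corrupted sample from $\cN(0,\Sigma)$ of size $n\ge Cd/\eps^2$, runs in time $nd\cdot\mathrm{poly}(\log(n)/\eps)$ and outputs a unit vector $\widehat v$ such that $\widehat v^\top\Sigma\widehat v\ge(1-O(\eps))\|\Sigma\|_\op$ with probability at least $0.9$.
\end{theorem}

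Finally, Theorem~\ref{thm:sparse} gives a warm start accurate enough to handle every spike strength.

\begin{theorem}[Every Spike Strength]\label{thm:spike}
Let $\Sigma=I+\rho vv^\top$, where $\rho>0$ and the $k$-sparse unit vector $v$ are unknown. There is a $\mathrm{poly}(nd)$-time algorithm that, given $\eps$, $k$ and an $\eps$-corrupted sample from $\cN(0,\Sigma)$ of size $n\ge k^2\log(d)\,\mathrm{polylog}(1/\eps)/\eps^2$, outputs a unit vector $\widehat v$ such that $\|\widehat v\widehat v^\top-vv^\top\|_\fr=O(\eps\sqrt{1+\rho}/\rho)$ with probability at least $0.9$.
\end{theorem}

This error is again optimal. Our results are specific to Huber's model: if the adversary may also delete inliers, then gap-free error $O(\eps)$ is hard for statistical query algorithms (Proposition~\ref{prop:sq}).

\subsection{Our Techniques}

Deleting an $\eps$-fraction of a Gaussian can lower a variance by a factor $1-\Theta(\eps\log(1/\eps))$. The optimal-error filters of \cite{DKK18,DKPP23b,DKK24} therefore delete only an $O(\eps/\log(1/\eps))$ fraction of the inliers. They do so by finding many directions in which the variance exceeds a known or estimated baseline. We have no such baseline, and too few samples to estimate one.

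We instead allow the filter to delete a \emph{constant} fraction of the inlier mass, but only through weights of the form $e^{-x^\top Mx/2}$ with $M\succeq0$. These weights turn $\cN(0,\Sigma)$ into $\cN(0,(\Sigma^{-1}+M)^{-1})$. They are a soft, multidirectional version of the conditioning on one projection used in \cite{DKK24}. If $S$ is the weighted second moment of the data, then
\[
\hS=(S^{-1}-M)^{-1}
\]
undoes the effect of the weights on the inliers, whatever $\Sigma$ is.

The map $S\mapsto\hS$ is monotone, and Huber outliers can only add a positive semidefinite term to $S$, up to a factor $1-O(\eps)$. So $\hS$ never underestimates a variance by more than $O(\eps)$. A variational formula for the map also shows that $\hS$ overestimates a variance by more than $O(\eps)$ only where the weighted outliers have a large second moment. The formula involves only the directions that the algorithm uses. This is why the analysis applies when $n\ll d$.

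We run the non-robust algorithm on $\hS$ and obtain a vector $v$. If $\hS$ is accurate at $v$, then $v$ is nearly as good for $\Sigma$ as it is for $\hS$. Otherwise we add a multiple of $vv^\top$ to $M$, which removes a much larger fraction of the outliers than of the inliers. The outliers run out before $M$ becomes large, so some round is accurate. One-dimensional medians then select a good candidate.

The same argument applies when the algorithm returns a positive semidefinite matrix in place of $vv^\top$. It was observed in \cite{DKK24} that semidefinite relaxations are hard to combine with optimal-error filtering, because their solutions do not split the space into subspaces. Our method needs no such splitting.

\subsection{Related Work}

\paragraph{Robust PCA}
The scheme of alternating PCA with outlier removal, and keeping the candidate with the largest robust variance, is due to \cite{XCM13}. Yang and Xu \cite{YX15} applied it to general PCA-like algorithms, including sparse ones, without optimal error. Gap-free guarantees appear in \cite{JLT20,KSKO20}, in nearly-linear time in \cite{DKPP23a}, and for several components in \cite{JKL24}. These works allow stronger adversaries and non-Gaussian inliers. Our use of Schatten-norm potentials in Section~\ref{sec:fast} follows \cite{JLT20,DKPP23a}. Our running time there has a larger power of $1/\eps$ than that of \cite{DKPP23a}. Optimal but computationally inefficient estimators in Huber's model are given in \cite{CGR18}.

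\paragraph{Sparse PCA}
Robust algorithms for the spiked model appear in \cite{BDLS17,DKK19,DKK24}. Our relaxation is a reweighted form of those in \cite{dEJL07,VCLR13}. Recent work gives combinatorial algorithms beyond the spiked model for clean data \cite{KSTZ26}, and faster sparse PCA routines with applications to robust mean estimation \cite{IP26}.

\paragraph{Gaussian Weights}
Weighting data by a Gaussian and then correcting the fitted parameters is a classical idea \cite{Win95,FE08}. There the weight is a power of the fitted density, so $M$ is a multiple of the fitted $\Sigma^{-1}$. Spherical Gaussian weights were used for clustering in \cite{BV08}. In our algorithm, $M$ is assembled from the outputs of a non-robust algorithm, and $\Sigma$ is never learned.

\section{Preliminaries}

\textbf{Notation.} We write $\ip AB=\tr(A^\top B)$ and $q_A(x)=x^\top Ax$. The notation $a\lesssim b$ means $a=O(b)$. We work with real arithmetic, and treat semidefinite programs and eigendecompositions as solved exactly. Our algorithms split the data into a constant number of independent batches, and from now on $n$ is the size of one batch.

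For a batch $T$, let $\widehat\sigma^2(v)$ be the median of $\{(v^\top x)^2:x\in T\}$ divided by the median of $\chi_1^2$.

\begin{fact}[Medians]\label{fact:med}
Let $T$ be an $\eps$-corrupted sample from $\cN(0,\Sigma)$, and fix $K\ge2$ vectors. If $n\ge C\log(K)/\eps^2$, then with probability $0.99$ each of them satisfies $\widehat\sigma^2(v)=(1\pm O(\eps))v^\top\Sigma v$. If $n\ge Cd/\eps^2$, the same holds for all $v\in\R^d$ at once.
\end{fact}
\begin{proof}
Use the Dvoretzky--Kiefer--Wolfowitz inequality in the first case and the VC inequality in the second. In both, the empirical distribution function of $(v^\top x)^2$ is within $2\eps$ of that of $(v^\top\Sigma v)\chi_1^2$. The density of $\chi^2_1$ is bounded below near its median.
\end{proof}

\subsection{Soft Conditioning}

Let $M\succeq0$. Writing $x=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian shows that weighting $\cN(0,\Sigma)$ by $e^{-q_M/2}$ and normalizing gives $\cN(0,\Sigma_M)$, where
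\[
\Sigma_M=\Sigma^{1/2}(I+\Sigma^{1/2}M\Sigma^{1/2})^{-1}\Sigma^{1/2}=\Sigma(I+M\Sigma)^{-1}\preceq\Sigma .
\]
For $S\succeq0$ with $\ip MS<1$, define the \emph{correction}
\begin{equation}\label{eq:F}
F_M(S)=\sum_{j\ge0}S(MS)^j=S(I-MS)^{-1}=S+SR(I-R^\top SR)^{-1}R^\top S\succeq0,
\end{equation}
where $R$ is any matrix with $RR^\top=M$. Since $I-M\Sigma_M=(I+M\Sigma)^{-1}$, we have $F_M(\Sigma_M)=\Sigma$ whenever $\ip M\Sigma<1$.

\begin{lemma}[Variational Formula]\label{lem:var}
Let $M,W,S\succeq0$ and $c>\ip MS$. For $U\in\R^{d\times d}$, put
\[
Y(U)=(W^{1/2}+M^{1/2}U)(W^{1/2}+M^{1/2}U)^\top,\qquad H_c(S)=\max_U\big\{\ip S{Y(U)}-c\|U\|_\fr^2\big\}.
\]
The maximizer satisfies $\|U\|_\fr\le\sqrt{\ip MS\ip WS}\,/\,(c-\ip MS)$. If $\ip MS<1$, then $H_1(S)=\ip W{F_M(S)}$.
\end{lemma}
\begin{proof}
Let $R=M^{1/2}$ and $V=W^{1/2}$. The objective equals
\[
\ip WS+2\ip U{RSV}-\ip U{(cI-RSR)U}.
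\]
Since $\|RSR\|_\op\le\ip MS<c$, it is maximized at $U=(cI-RSR)^{-1}RSV$. The norm bound follows from $\|RSV\|_\fr\le\|RS^{1/2}\|_\fr\|S^{1/2}V\|_\fr$. Substituting this $U$ with $c=1$ gives the last expression in \eqref{eq:F}, paired with $W$.
\end{proof}

\subsection{Deterministic Conditions on Inliers}

The following definition describes the matrices against which $\Sigma$ will be tested. It is used only in the analysis, so it may depend on $\Sigma$.

\begin{definition}[Test Body]
A \emph{test body} is a convex set $\cK$ of positive semidefinite matrices such that $0\in\cK$ and $\ip W\Sigma\le1$ for all $W\in\cK$. Its \emph{gauge} is $N(W)=\inf\{s>0:W\in s\cK\}$. For a symmetric matrix $E$, let
\[
\|E\|_\cK=\sup_{W,W'\in\cK}\max\big\{|\ip WE|,\ \|W^{1/2}EW'^{1/2}\|_\fr\big\}.
\]
\end{definition}

The gauge is positively homogeneous and subadditive. The quantity $\|W^{1/2}EW'^{1/2}\|_\fr^2=\tr(WEW'E)$ is linear in each of $W$ and $W'$. So if $\cK$ is a convex hull, the supremum may be taken over its generators. The largest test body is $\cK_{\max}=\{W\succeq0:\ip W\Sigma\le1\}$, and its gauge is $N(W)=\ip W\Sigma$.

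\begin{definition}[Regular Dataset]
A dataset $T=G\cup B$, with $m=|G|$ inliers, is \emph{$\gamma$-regular} for $\cK$ if $|B|\le\gamma m$ and, for every $M\in\cK$,
\[
\|S_M(G)-\Sigma_M\|_\cK\le\gamma,\qquad\text{where}\quad S_M(G)=\frac{\sum_{x\in G}e^{-q_M(x)/2}xx^\top}{\sum_{x\in G}e^{-q_M(x)/2}} .
\]
\end{definition}

Regularity follows from the convergence of the ordinary empirical covariance. Let $\overline\Sigma_m$ be the empirical second moment of $m$ clean samples. We prove the next lemma in Appendix~\ref{app:samples}.

\begin{lemma}[Sample Complexity]\label{lem:samples}
Fix a test body $\cK$. An $\eps$-corrupted sample of size $n$ from $\cN(0,\Sigma)$ is $O(\eps)$-regular for $\cK$ with probability at least $0.98$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $\E\|\overline\Sigma_m-\Sigma\|_\cK+m^{-1/2}\le\eps/\log(1/\eps)$ for all $m\in[n/2,n]$;
\item[(b)] $n\ge Cd/\eps^2$.
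\end{enumerate}
\end{lemma}

\subsection{Certificate Lemma}

\begin{lemma}[Certificate Lemma]\label{lem:cert}
Let $T=G\cup B$ be $\gamma$-regular for $\cK$ with $\gamma\le1/32$, and let $M\in\frac14\cK$. Let $w(x)=e^{-q_M(x)/2}$ on $G$ and $0\le w(x)\le e^{-q_M(x)/2}$ on $B$. Put
\[
Z=\sum_{x\in T}w(x),\qquad S=\frac1Z\sum_{x\in T}w(x)xx^\top,\qquad D=\frac1Z\sum_{x\in B}w(x)xx^\top .
\]
Then $Z\ge m/2$ and $\ip MS\le1/2$. Moreover, for every $W$ with $N(W)<\infty$,
\begin{equation}\label{eq:cert}
-8\gamma N(W)\ \le\ \ip W{F_M(S)-\Sigma}\ \le\ 8\gamma N(W)+2\ip WD .
\end{equation}
\end{lemma}
\begin{proof}
The regularity condition for $S_0(G)$ gives
\begin{equation}\label{eq:avg}
\frac1m\sum_{x\in G}q_M(x)\le\frac{1+\gamma}4 .
\end{equation}
Since $e^{-a/2}\ge1-a/2$, it follows that $Z\ge m/2$. Hence
\[
S=(1-\beta)S_M(G)+D,\qquad\text{where }\beta=\frac1Z\sum_{x\in B}w(x)\le2\gamma .
\]
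Since $ae^{-a/2}\le1$, we also have $\ip MD\le2\gamma$. Therefore $\ip MS\le(1+\gamma)/4+2\gamma\le1/2$.

By homogeneity, it suffices to prove \eqref{eq:cert} for $W\in\cK$, with $1$ in place of $N(W)$. We use the notation of Lemma~\ref{lem:var}, so that $H_1(\Sigma_M)=\ip W\Sigma$ and $H_1(S)=\ip W{F_M(S)}$. Because $\ip M{\Sigma_M}\le1/4$ and $\ip W{\Sigma_M}\le1$, that lemma shows that
\begin{equation}\label{eq:small}
\text{for } c\in[3/4,1],\text{ the maximizer in } H_c(\Sigma_M)\text{ has }\|U\|_\fr\le1 .
\end{equation}
Let $E=S_M(G)-\Sigma_M$. Expanding $Y(U)$ and using $W,M\in\cK$, we get
\begin{align}
|\ip E{Y(U)}|&\le|\ip EW|+2\|M^{1/2}EW^{1/2}\|_\fr\|U\|_\fr+\|M^{1/2}EM^{1/2}\|_\fr\|U\|_\fr^2\notag\\
&\le2\gamma(1+\|U\|_\fr^2).\label{eq:dev}
\end{align}

\emph{Lower bound.} Let $U_0$ attain $H_1(\Sigma_M)$. By \eqref{eq:small}, $\ip{\Sigma_M}{Y(U_0)}=\ip W\Sigma+\|U_0\|_\fr^2\le2$. Using $D\succeq0$ and \eqref{eq:dev},
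\[
H_1(S)\ge(1-\beta)\big(\ip{\Sigma_M}{Y(U_0)}-4\gamma\big)-\|U_0\|_\fr^2\ge\ip W\Sigma-8\gamma .
\]

\emph{Upper bound.} For every $U$,
\[
\ip D{Y(U)}=\|D^{1/2}(W^{1/2}+M^{1/2}U)\|_\fr^2\le2\ip WD+2\ip MD\|U\|_\fr^2\le2\ip WD+4\gamma\|U\|_\fr^2 .
\]
Combining this with $S\preceq S_M(G)+D$ and \eqref{eq:dev} gives
\[
H_1(S)\le2\gamma+2\ip WD+H_{1-6\gamma}(\Sigma_M).
\]
Finally, \eqref{eq:small} implies $H_{1-6\gamma}(\Sigma_M)\le H_1(\Sigma_M)+6\gamma$.
\end{proof}

\section{Robust Constrained PCA}

\subsection{Algorithm Description and Pseudocode}

Algorithm~\ref{alg:main} takes any procedure $\cA$ that maps positive semidefinite matrices to positive semidefinite matrices. If $\cA$ returns a vector $v$, we identify it with $vv^\top$.

\begin{algorithm}[h]
\caption{Filtering by Soft Conditioning}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: A dataset $T$ of $n$ points and a procedure $\cA$.
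\Statex \textbf{Output}: The list of recorded pairs $(\hS,W)$.
\State $M\gets0$.
\Loop
\State $T'\gets\{x\in T:q_M(x)\le n\}$. Stop if $T'$ is empty.
\State Let $w(x)=e^{-q_M(x)/2}$ on $T'$ and $w(x)=0$ elsewhere.
\State $S\gets\sum_xw(x)xx^\top/\sum_xw(x)$. Stop if $\ip MS>1/2$.
\State $\hS\gets F_M(S)$ and $W\gets\cA(\hS)$. Record $(\hS,W)$.
\State $h\gets\max_{x\in T'}q_W(x)$. Stop if $h=0$.
\State $M\gets M+W/h$.
\EndLoop
\end{algorithmic}
\end{algorithm}

The next proposition says that some recorded matrix $\hS$ nearly dominates $\Sigma$, and is nearly equal to $\Sigma$ at the output that $\cA$ produces from it.

\begin{proposition}\label{prop:main}
Algorithm~\ref{alg:main} makes at most $(n+1)^2$ calls to $\cA$. Suppose that $T$ is $\gamma$-regular for $\cK$ with $0<\gamma\le1/32$, and that every output of $\cA$ has finite gauge. Then some recorded pair $(\hS,W)$ satisfies:
\begin{enumerate}
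\item[(i)] $\ip{W'}\hS\ge\ip{W'}\Sigma-8\gamma N(W')$ for every $W'$ of finite gauge;
\item[(ii)] $\ip W\hS\le\ip W\Sigma+56\gamma N(W)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The values $q_M(x)$ never decrease, and each update raises the value of some point of $T'$ by $1$. So there are at most $n(n+1)$ updates.

Consider a round that begins with $M\in\frac14\cK$. By \eqref{eq:avg}, every inlier has $q_M(x)\le m\le n$, so $G\subseteq T'$. Thus Lemma~\ref{lem:cert} applies, and the round reaches the call to $\cA$. Call the round \emph{accurate} if $\ip WD\le24\gamma N(W)$. By \eqref{eq:cert}, an accurate round satisfies (i) and (ii).

Suppose that the round is not accurate. Then $\ip WD>0$, so $h>0$ and $M$ is updated. For $x\in T'$ we have $q_W(x)/h\in[0,1]$, and $1-e^{-a/2}\ge a/3$ for $a\in[0,1]$. So the total outlier weight $\sum_{x\in B}w(x)$ decreases by at least
\[
\frac1{3h}\sum_{x\in B}w(x)q_W(x)=\frac{Z\ip WD}{3h}>4\gamma m\cdot\frac{N(W)}h .
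\]
The total outlier weight starts at $|B|\le\gamma m$. Hence, as long as no round has been accurate, the sum of $N(W)/h$ over the rounds so far is less than $1/4$. By subadditivity of the gauge, the next round again begins with $M\in\frac14\cK$.

The first round begins with $M=0$. By induction, the algorithm cannot stop before an accurate round occurs. Since it does stop, there is an accurate round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bb}}

We use the following form of the theorem of Koltchinskii and Lounici.

\begin{fact}[\cite{KL17}]\label{fact:kl}
Let $X\sim\cN(0,\Sigma)$. Let $\mathcal U\subseteq\R^d$ satisfy $u^\top\Sigma u\le1$ for all $u\in\mathcal U$, and let $\omega_{\mathcal U}=\E\sup_{u\in\mathcal U}|u^\top X|$. Then
\[
\E\sup_{u,u'\in\mathcal U}|u^\top(\overline\Sigma_m-\Sigma)u'|\lesssim\omega_{\mathcal U}/\sqrt m+\omega_{\mathcal U}^2/m .
\]
\end{fact}

For such a set, let $\cK_{\mathcal U}$ be the convex hull of $0$ and the matrices $uu^\top$ with $u\in\mathcal U$. This is a test body, and $\|E\|_{\cK_{\mathcal U}}=\sup_{u,u'\in\mathcal U}|u^\top Eu'|$.

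\begin{proof}[Proof of Theorem~\ref{thm:bb}]
Run Algorithm~\ref{alg:main} on one batch. Among the recorded vectors, output the one that maximizes $\widehat\sigma^2(v)$ on a second batch. There are at most $(n+1)^2$ candidates. Since $\omega\ge\sqrt{2/\pi}$, we have $n\gtrsim C\log^2(1/\eps)/\eps^2$, so Fact~\ref{fact:med} applies. The selection therefore loses only a factor $1-O(\eps)$, and it remains to exhibit a good candidate.

Take $\mathcal U=\cV/\sqrt{\OPT}$. By Fact~\ref{fact:kl} and Lemma~\ref{lem:samples}(a), the first batch is $\gamma$-regular for $\cK_{\mathcal U}$ with $\gamma=O(\eps)$. Every $v\in\cV$ has $N(vv^\top)\le\OPT$. Let $(\hS,vv^\top)$ be the pair from Proposition~\ref{prop:main}, and let $u\in\cV$ attain $\OPT$. Then
\begin{equation}\label{eq:chain}
v^\top\Sigma v+56\gamma N(vv^\top)\ge v^\top\hS v\ge\alpha\,u^\top\hS u\ge\alpha(1-8\gamma)\OPT .
\end{equation}
Hence $v^\top\Sigma v\ge(\alpha-64\gamma)\OPT$.

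For the last claim, let $\mathcal U$ be the set of all $k$-sparse vectors $u$ with $u^\top\Sigma u\le1$. On a fixed support, $\sup_u|u^\top X|$ is the norm of a standard Gaussian in at most $k$ dimensions. A union bound over supports gives $\omega_{\mathcal U}^2\lesssim k\log(ed/k)$, so the first batch is again $O(\eps)$-regular. Now $N(vv^\top)=v^\top\Sigma v$ for every $v\in\cV$, and \eqref{eq:chain} reads $(1+56\gamma)v^\top\Sigma v\ge\alpha(1-8\gamma)\OPT$.
\end{proof}

\section{Robust Sparse PCA}

\subsection{Arbitrary Covariance}

We apply Proposition~\ref{prop:main} to a semidefinite relaxation. Weighting its $\ell_1$ constraint by the standard deviations of the coordinates makes the sample size independent of $r$.

\begin{algorithm}[h]
\caption{Gap-Free Robust Sparse PCA}\label{alg:sparse}
\begin{algorithmic}[1]
\State On the first batch, compute $s_i=\widehat\sigma(e_i)$ for each standard basis vector $e_i$. Let
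\[
\cW=\Big\{W:\ 0\preceq W\preceq I,\ \ \tr W=r,\ \ \sum_{i,j}s_is_j|W_{ij}|\le k\sum_is_i^2W_{ii}\Big\}.
\]
\State Run Algorithm~\ref{alg:main} on the second batch, with $\cA(S)\in\arg\max_{W\in\cW}\ip WS$.
\State For each recorded $W$, compute an orthonormal eigenbasis. Keep the $r$ basis vectors with the largest values of $\widehat\sigma^2$ on the third batch.
\State Output the $r$-tuple for which the sum of these values is largest.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Assume $\Sigma\ne0$. By Fact~\ref{fact:med}, $\Sigma_{ii}/2\le s_i^2\le2\Sigma_{ii}$ for all $i$. Let $\SDP=\max_{W\in\cW}\ip W\Sigma$.

\emph{The relaxation.} For a $k$-sparse $u$, Cauchy--Schwarz gives $(\sum_is_i|u_i|)^2\le k\sum_is_i^2u_i^2$. So $\sum_{j\le r}u_ju_j^\top\in\cW$ for all orthonormal $k$-sparse $u_1,\dots,u_r$, and $\SDP\ge\OPT_{k,r}$. In particular, $\SDP$ is at least the sum of the $r$ largest diagonal entries of $\Sigma$. The diagonal entries of any $W\in\cW$ lie in $[0,1]$ and sum to $r$. Therefore
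\begin{equation}\label{eq:l1}
\sum_{i,j}\sqrt{\Sigma_{ii}\Sigma_{jj}}\,|W_{ij}|\le4k\sum_i\Sigma_{ii}W_{ii}\le4k\,\SDP .
\end{equation}

\emph{Regularity.} Let $\cK$ be the convex hull of $0$ and $\cW/\SDP$. This is a test body, and it is independent of the second batch. Suppose that $|E_{ij}|\le\delta\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for all $i,j$. For $W,W'\in\cK$, inequality \eqref{eq:l1} gives
\[
|\ip WE|\le4k\delta,\qquad\tr(WEW'E)=\sum_{i,j,a,b}W_{ij}E_{ja}W'_{ab}E_{bi}\le(4k\delta)^2 .
\]
For $E=\overline\Sigma_m-\Sigma$ and $m\ge\log d$, Bernstein's inequality shows that the smallest such $\delta$ has expectation $O(\sqrt{\log(d)/m})$. Thus $\E\|\overline\Sigma_m-\Sigma\|_\cK\lesssim k\sqrt{\log(d)/m}$. So one of the two conditions of Lemma~\ref{lem:samples} holds, and the second batch is $\gamma$-regular for $\cK$ with $\gamma=O(\eps)$.

\emph{A good candidate.} Every matrix in $\cW$ has gauge at most $\SDP$. Let $W^*\in\cW$ attain $\SDP$. The pair $(\hS,W)$ from Proposition~\ref{prop:main} satisfies
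\[
\ip W\Sigma\ge\ip W\hS-56\gamma\,\SDP\ge\ip{W^*}\hS-56\gamma\,\SDP\ge(1-64\gamma)\,\SDP .
\]

\emph{Rounding.} At most $d(n+1)^2$ vectors are evaluated on the third batch, so Fact~\ref{fact:med} applies to all of them. Write $W=\sum_j\mu_jf_jf_j^\top$ in the computed eigenbasis, where $\mu_j\in[0,1]$ and $\sum_j\mu_j=r$. The $r$ largest values $\widehat\sigma^2(f_j)$ sum to at least
\[
\sum_j\mu_j\widehat\sigma^2(f_j)\ge(1-O(\eps))\ip W\Sigma .
\]
The output has at least this estimated sum. Its true sum of variances is therefore at least $(1-O(\eps))\SDP\ge(1-O(\eps))\OPT_{k,r}$. The total failure probability is at most $0.04$.
\end{proof}

\subsection{Every Spike Strength}

We follow the reduction from PCA to mean estimation in \cite{DKK24}, with two changes. We start from the output of Theorem~\ref{thm:sparse}, and we divide by the projection onto it instead of restricting that projection to a short interval. The result is exactly a Huber contamination of a spherical Gaussian, so the following theorem applies as a black box.

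\begin{fact}[\cite{DKK24}]\label{fact:mean}
Let $\mu$ be $k$-sparse. Given $\eps$, $k$ and an $\eps$-corrupted sample from $\cN(\mu,I)$ of size $k^2\log(d)\,\mathrm{polylog}(1/\eps)/\eps^2$, a polynomial-time algorithm finds $\widehat\mu$ with $\|\widehat\mu-\mu\|_2=O(\eps)$ with probability $0.99$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:spike}]
We may assume $\rho\ge C\eps$, since otherwise every unit vector meets the bound.

\emph{Warm start.} Theorem~\ref{thm:sparse} with $r=1$ gives a unit vector $u_0$ with $1-(u_0^\top v)^2\lesssim\eps(1+\rho)/\rho$. Keeping the $k$ largest coordinates of $u_0$ at most doubles its distance to $\pm v$. Normalize the result to a unit vector $u$, and put $c=u^\top v$ and $\bar v=v-cu$. Then
\[
\|\bar v\|_2^2\lesssim\eps(1+\rho)/\rho,\qquad c^2\ge1/2 .
\]
Let $\sigma^2=u^\top\Sigma u=1+\rho c^2$. On a fresh batch, compute $s=\widehat\sigma(u)=(1\pm O(\eps))\sigma$.

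\emph{Reduction.} Let $\Pi=I-uu^\top$. For each $x$ in another fresh batch, let $a=u^\top x$, and discard $x$ if $|a|<s$. Otherwise draw $g\sim\cN(0,I)$ and form
\[
y=\frac sa\,\Pi x+\sqrt{1-s^2/a^2}\;\Pi g+uu^\top g .
\]
For an inlier, the law of $\Pi x$ given $a$ is $\cN(a\rho c\,\bar v/\sigma^2,\ \Pi+\rho\,\bar v\bar v^\top/\sigma^2)$. So, given $a$,
\[
y\sim\cN\Big(\mu,\ I+\frac{s^2}{a^2}\frac\rho{\sigma^2}\bar v\bar v^\top\Big),\qquad\mu=\frac{s\rho c}{\sigma^2}\,\bar v .
\]
The mean $\mu$ is $2k$-sparse and does not depend on $a$. The rank-one term has norm at most $\delta=\rho\|\bar v\|_2^2/\sigma^2=O(\eps)$. Hence the density of $y$ is pointwise at least $(1+\delta)^{-1/2}$ times that of $\cN(\mu,I)$. An inlier is kept with probability at least $1/4$. It follows that the vectors $y$ form an $O(\eps)$-corrupted sample from $\cN(\mu,I)$, which has size at least $n/8$ with probability $0.99$. Fact~\ref{fact:mean} gives $\widehat\mu$ with $\|\widehat\mu-\mu\|_2=O(\eps)$.

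\emph{Output.} Since $1-\sigma^{-2}=\rho c^2/\sigma^2$, we have the first identity below. We output the normalization of the vector $z$ defined by the second:
\[
\frac vc=u+\frac{\mu}{s(1-\sigma^{-2})},\qquad z=u+\frac{\widehat\mu}{s(1-s^{-2})} .
\]
Because $(1-s^{-2})/(1-\sigma^{-2})=1\pm O(\eps/\rho)$,
\[
\|z-v/c\|_2\lesssim\frac{\eps\sigma}\rho+\frac\eps\rho\|\bar v/c\|_2\lesssim\frac{\eps\sqrt{1+\rho}}\rho .
\]
As $\|v/c\|_2\ge1$, the normalization of $z$ is within twice this distance of $\pm v$.
\end{proof}

\section{A Nearly-Linear Time Algorithm}\label{sec:fast}

In this section we prove Theorem~\ref{thm:fast}. Let $\lambda=\|\Sigma\|_\op>0$ and $\cK=\cK_{\max}$. By Lemma~\ref{lem:samples}(b), the batch $T$ is $\gamma$-regular with $\gamma=O(\eps)$. A second batch provides $\widehat\sigma^2(v)$, accurately for all $v$.

The sum $\tau=\sum_i\widehat\sigma^2(e_i)$ is within a factor $2$ of $\tr\Sigma$. So one of the values $\Lambda=2^{1-j}\tau$, for $0\le j\le\log_2(4d)$, lies in $[\lambda,2\lambda]$. We run Algorithm~\ref{alg:fast} for each of these values, abandoning any run in which a step is undefined. We output the unit candidate with the largest $\widehat\sigma^2$. It suffices to show that the run with $\Lambda\in[\lambda,2\lambda]$ produces a good candidate.

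Let $p=2\lceil\log(d)/\eps\rceil$. For a nonzero $A\succeq0$, let $W(A)=A^p/\tr A^p$ and $\|A\|_{p+1}=(\tr A^{p+1})^{1/(p+1)}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\tr A^p\le d^{1/(p+1)}\|A\|_{p+1}^p\le e^\eps\|A\|_{p+1}^p .
\end{equation}
The procedure $\textsc{Sketch}(A)$ draws $b=\lceil C\log n\rceil$ independent standard Gaussian vectors $g_i$, computes $y_i=A^{p/2}g_i$, and returns $\widetilde W=\sum_iy_iy_i^\top/\sum_i\|y_i\|_2^2$. By $\chi^2$ concentration, except with probability $(n+1)e^{-\Omega(b)}$, we have $\sum_i\|y_i\|_2^2\le2b\tr A^p$ and $\sum_i(y_i^\top x)^2\ge\frac b2x^\top A^px$ for all $x\in T$. In that case,
\begin{equation}\label{eq:sketch}
q_{W(A)}(x)\le4q_{\widetilde W}(x)\qquad\text{for all }x\in T .
\end{equation}
The algorithm makes $n^{O(1)}$ calls to \textsc{Sketch}, so \eqref{eq:sketch} holds in all of them with probability $0.99$.

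\begin{algorithm}[h]
\caption{Fast Robust PCA for a Guess $\Lambda$}\label{alg:fast}
\begin{algorithmic}[1]
\State Let $J=\lceil(p+1)\log_2(Cd\log n)\rceil$, $\Gamma=768J\Lambda$ and $J'=\lceil768(p+1)J/\eps^2\rceil$.
\State Delete all $x\in T$ with $\|x\|_2^2>Cd\Lambda\log n$. Set $M_0=0$.
\For{$j=1,\dots,J$}\Comment{First phase}
\State $M_j\gets M_{j-1}+\textsc{Sketch}(Q_{j-1})/(8J\Lambda)$, where $Q_i=\frac1n\sum_{x\in T}e^{-q_{M_i}(x)/2}xx^\top$.
\EndFor
\State $A_0\gets((p+1)\Gamma/\eps)\,I$.
\For{$t=1,\dots,J'$}\Comment{Second phase}
\State $M\gets M_J+\textsc{Sketch}(A_{t-1})/(8\Lambda)$.
\State Let $S$ be the normalized second moment of $T$ under the weights $e^{-q_M/2}$.
\State $\hS_t\gets F_M(S)$ and $A_t\gets A_{t-1}+\hS_t$.
\State For $120$ fresh vectors $g\sim\cN(0,I)$, record the normalization of $A_{t-1}^{p/2}g$ as a candidate.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
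By Gaussian concentration, no inlier is deleted, with probability $0.99$. So $T$ remains $\gamma$-regular. Each sketch has trace $1$, so $\ip{M_J}\Sigma\le1/8$. Hence every $M$ of the second phase lies in $\frac14\cK_{\max}$, and Lemma~\ref{lem:cert} applies to it.

\emph{The first phase bounds $\|\hS_t\|_\op$.} We have $0\preceq Q_j\preceq Q_{j-1}$. If $f$ is a unit eigenvector of $Q_j$ with eigenvalue $\nu$, then Jensen's inequality gives $f^\top Q_{j-1}^pf\ge(f^\top Q_{j-1}f)^p\ge\nu^p$. Thus $\tr Q_j^{p+1}\le\tr(Q_{j-1}^pQ_j)$. By \eqref{eq:sketch},
\[
\ip{W(Q_{j-1})}{Q_j}\le\max_{a\ge0}4a\,e^{-a/(16J\Lambda)}\le24J\Lambda .
\]
Together with \eqref{eq:holder}, this gives $\tr Q_j^{p+1}\le48J\Lambda\|Q_{j-1}\|_{p+1}^p$. So $\tr Q_j^{p+1}\le\frac12\tr Q_{j-1}^{p+1}$ whenever $\|Q_{j-1}\|_{p+1}\ge96J\Lambda$. Since $\|Q_0\|_{p+1}\le Cd\Lambda\log n$, the choice of $J$ ensures $\|Q_J\|_\op\le96J\Lambda$.

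In the second phase, $Z\ge m/2\ge n/4$ and $M\succeq M_J$, so $S\preceq4Q_J$. Since $\ip MS\le1/2$,
\[
F_M(S)=S^{1/2}(I-S^{1/2}MS^{1/2})^{-1}S^{1/2}\preceq2S .
\]
Therefore $\|\hS_t\|_\op\le\Gamma$.

\emph{Every round of the second phase is accurate.} Let $W_t=W(A_{t-1})$. By \eqref{eq:sketch},
\[
\ip{W_t}D\le2\gamma\max_{a\ge0}4a\,e^{-a/(16\Lambda)}\le96\gamma\lambda .
\]
So \eqref{eq:cert} gives
\begin{equation}\label{eq:two}
\hS_t\succeq(1-8\gamma)\Sigma,\qquad\ip{W_t}{\hS_t}\le\ip{W_t}\Sigma+200\gamma\lambda .
\end{equation}

\emph{Some $W_t$ is nearly optimal.} Write $A=A_{t-1}$ and $L=A^{-1/2}\hS_tA^{-1/2}$. Then $0\preceq L\preceq\frac\eps{p+1}I$, so $(I+L)^{p+1}\preceq I+e^\eps(p+1)L$. The Lieb--Thirring inequality \cite{LT76} states that $\tr(A^{1/2}A'A^{1/2})^j\le\tr(A^jA'^j)$ for $A,A'\succeq0$ and $j\ge1$. Applied with $A'=I+L$, it gives
\[
\tr A_t^{p+1}\le\tr A^{p+1}+e^\eps(p+1)\tr(A^p\hS_t).
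\]
By concavity of the $(p+1)$-th root and \eqref{eq:holder}, we get $\|A_t\|_{p+1}\le\|A_{t-1}\|_{p+1}+e^{2\eps}\ip{W_t}{\hS_t}$. Also $\|A_0\|_{p+1}\le4\eps J'\lambda$. Summing over $t$ and using both parts of \eqref{eq:two},
\[
(1-8\gamma)J'\lambda\le\|A_{J'}\|_\op\le4\eps J'\lambda+e^{2\eps}\sum_{t\le J'}\big(\ip{W_t}\Sigma+200\gamma\lambda\big).
\]
Hence $\ip{W_t}\Sigma\ge(1-O(\eps))\lambda$ for some $t$.

\emph{Rounding.} The candidates of that round are normalizations of vectors $y\sim\cN(0,W_t)$. Since $\E\|y\|_2^2=1$ and $\E\|y\|_2^4\le3$, the Paley--Zygmund inequality gives $\|y\|_2^2\ge1/2$ with probability at least $1/12$. The variable $y^\top(\lambda I-\Sigma)y$ is non-negative with mean $O(\eps\lambda)$, and it exceeds $24$ times its mean with probability at most $1/24$. So each candidate has error $O(\eps)$ with probability at least $1/24$, and one of the $120$ does with probability $0.99$.

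\emph{Running time.} We store each $M$ as $RR^\top$, where $R$ has at most $(J+1)b$ columns. By the last expression in \eqref{eq:F}, multiplying a vector by $\hS_t$, and hence by $A_t$, takes time $nd\cdot\mathrm{poly}(\log(n)/\eps)$. Multiplying by $Q_j$ or evaluating one median takes time $O(nd)$. There are $\mathrm{poly}(\log(n)/\eps)$ such operations.
\end{proof}

\section{Lower Bounds}

The two bounds in this section use standard constructions. The first shows that the errors in our theorems are optimal. It is a two-point argument, as in \cite{CGR18}.

\begin{proposition}\label{prop:it}
For any sample size, no estimator can guarantee gap-free error below $\eps/2$ with probability greater than $1/2$, even if the top eigenvector is $1$-sparse. For $k\ge2$, no estimator can guarantee error $o(\min\{1,\eps\sqrt{1+\rho}/\rho\})$ in Theorem~\ref{thm:spike}.
\end{proposition}
\begin{proof}
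Let $P_v=\cN(0,I+\rho vv^\top)$, and let $v,v'$ be unit vectors at angle $\theta$. Then $\mathrm{KL}(P_v\|P_{v'})=\rho^2\sin^2\theta/(2+2\rho)$. By Pinsker's inequality, the total variation distance is at most $\rho\sin\theta/(2\sqrt{1+\rho})$. If this is at most $\eps$, then $(1-\eps)\max(P_v,P_{v'})$ has mass at most $1$. In that case a single distribution is an $\eps$-contamination of both.

For the first claim, take $\rho=2\eps$, $v=e_1$ and $v'=e_2$. Every unit vector has squared inner product at most $1/2$ with one of them. Its error for that instance is at least $\eps/(1+2\eps)\ge\eps/2$. For the second claim, take $v,v'$ in the span of $e_1,e_2$ with $\sin\theta=\min\{1,2\eps\sqrt{1+\rho}/\rho\}$. Then $\|vv^\top-v'v'^\top\|_\fr=\sqrt2\sin\theta$.
\end{proof}

The second bound shows that the contamination model matters. A statistical query (SQ) algorithm accesses a distribution only through expectations of $[-1,1]$-valued functions, each given up to an additive tolerance. We adapt the construction of \cite{DKS17} to a positive spike.

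\begin{proposition}\label{prop:sq}
For every integer $\ell\ge2$ there is $c_\ell>0$ such that the following holds for small $\eps$ and large $d$. Suppose that an SQ algorithm achieves gap-free error $c_\ell\,\eps\log(1/\eps)$, given any distribution within total variation distance $\eps$ of $\cN(0,\Sigma)$. Then it makes $2^{\Omega(d^{1/4})}$ queries, or a query of tolerance $O_\ell(d^{-(\ell+1)/8})$.
\end{proposition}
\begin{proof}
Let $\rho=4c_\ell\,\eps\log(1/\eps)$ and $a=\sqrt{\log(1/\eps)}$. Let $\Delta_j$ be the $j$-th moment of $\cN(0,1)$ minus that of $\cN(0,1+\rho)$. Then $\Delta_0=\Delta_1=0$, and $|\Delta_j|=O_\ell(\rho)$ for $j\le\ell$. Let $f$ be the polynomial of degree at most $\ell$ with $\int_{-1}^1t^jf(t)\,dt=\Delta_j/a^j$ for $0\le j\le\ell$. On $[-1,1]$ we have $|f|=O_\ell(\rho/a^2)$, which is at most $\eps$ if $c_\ell$ is small.

Add $f(x/a)/a$ to the density of $\cN(0,1+\rho)$ on $[-a,a]$, where that density is $\Omega(\sqrt\eps)$. This gives a distribution $A$ within total variation distance $\eps$ of $\cN(0,1+\rho)$. It matches $\ell$ moments with $\cN(0,1)$ and has $\chi^2(A,\cN(0,1))=O(1)$.

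Let $P_{A,v}$ equal $A$ along the unit vector $v$ and an independent standard Gaussian on $v^\perp$. It is within distance $\eps$ of $\cN(0,I+\rho vv^\top)$, and an output $u$ of error at most $\rho/4$ satisfies $(u^\top v)^2\ge1/2$. By \cite[Lemmas 3.4 and 3.7]{DKS17}, there are $2^{\Omega(d^{1/4})}$ unit vectors $v$ with pairwise inner products $O(d^{-1/4})$, and the corresponding distributions have pairwise correlations at most $\kappa=O_\ell(d^{-(\ell+1)/4})$ relative to $\cN(0,I)$. Any $u$ is a valid output for at most two of them. By \cite[Corollary 3.12]{FGR17}, finding a valid output then takes $\kappa\cdot2^{\Omega(d^{1/4})}$ queries of tolerance $\sqrt{2\kappa}$.
\end{proof}

\section{Discussion}

We have shown that Huber contamination costs Gaussian PCA an additive $O(\eps)$ in the approximation ratio, for every covariance and every constraint set. Several questions remain. Theorem~\ref{thm:sparse} runs in polynomial time but may return dense vectors, while Theorem~\ref{thm:bb} returns sparse vectors but inherits the ratio and running time of its oracle. We do not know whether a $\mathrm{poly}(k/\eps)$-sparse vector of error $O(\eps)$ can be found in polynomial time when the top eigenvector is $k$-sparse and there is no gap. It would also be interesting to remove the factor $\log^2(1/\eps)$ from the sparse sample complexity, and the factor $\mathrm{poly}(1/\eps)$ from the running time in Theorem~\ref{thm:fast}.

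\appendix
\section{Proof of Lemma~\ref{lem:samples}}\label{app:samples}

In both cases $n\ge1/\eps^2$. By a Chernoff bound, $m\ge n/2$ and $|B|\le3\eps m$ with probability $0.99$. Given $m$, the inliers $x_1,\dots,x_m$ are i.i.d.\ from $\cN(0,\Sigma)$. Write $\E_m$ for their empirical average. Put $w_M=e^{-q_M/2}$ and $z_M=\E w_M$, so that $\E[w_Mxx^\top]=z_M\Sigma_M$. We will show that
\begin{equation}\label{eq:goal}
\E\sup_{M\in\cK}\big\|(\E_m-\E)[w_Mxx^\top]\big\|_\cK+\E\sup_{M\in\cK}|(\E_m-\E)w_M|\lesssim\eps .
\end{equation}
This suffices. Indeed, $z_M\ge1-\ip M\Sigma/2\ge1/2$, and $\|\Sigma_M\|_\cK\le1$ because $0\preceq\Sigma_M\preceq\Sigma$. So Markov's inequality and division by $\E_mw_M$ give $\sup_M\|S_M(G)-\Sigma_M\|_\cK=O(\eps)$ with probability $0.99$.

For a class $\mathcal F$ of functions, let $\mathfrak R(\mathcal F)=\E\sup_{f\in\mathcal F}|\frac1m\sum_i\zeta_if(x_i)|$, where the $\zeta_i$ are independent random signs. We use two standard tools. The first is symmetrization: with $\mathrm{Dev}(\mathcal F)=\E\sup_{f\in\mathcal F}|(\E_m-\E)f|$,
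\[
\mathrm{Dev}(\mathcal F)\le2\,\mathfrak R(\mathcal F),\qquad\mathfrak R(\mathcal F)\le2\,\mathrm{Dev}(\mathcal F)+m^{-1/2}\sup_{f\in\mathcal F}|\E f| .
\]
The second is vector contraction \cite{Mau16}: if $0\in\mathcal F$ and $\phi:\R^2\to\R$ is $L$-Lipschitz with $\phi(0,0)=0$, then $\mathfrak R(\{\phi(f,f'):f,f'\in\mathcal F\})\lesssim L\,\mathfrak R(\mathcal F)$.

\paragraph{Case (a).}
Let $\eta=\eps/\log(1/\eps)$ and
\[
\mathcal Q=\cK\cup\{W^{1/2}UW'^{1/2}:W,W'\in\cK,\ \|U\|_\fr\le1\}.
\]
Then $\|E\|_\cK=\sup_{Q\in\mathcal Q}|\ip QE|$. By symmetrization and the hypothesis, the class $\mathcal F=\{q_Q:Q\in\mathcal Q\}$ has $\mathfrak R(\mathcal F)\le2\eta$.

For $Q=W^{1/2}UW'^{1/2}$ we have $|q_Q|\le\sqrt{q_Wq_{W'}}\le q_{(W+W')/2}$. For $W\in\cK$, the variable $q_W$ is a combination of $\chi^2_1$ variables whose non-negative weights sum to at most $1$. By Jensen's inequality,
\begin{equation}\label{eq:mgf}
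\E e^{|q_Q|/4}\le\sqrt2\qquad\text{for all }Q\in\mathcal Q .
\end{equation}

Let $L=4\log(1/\eta)$, and let $\mathrm{clip}$ be the projection onto $[-L,L]$. Then
\[
|w_Mq_Q-w_M\,\mathrm{clip}(q_Q)|\le(|q_Q|-L)_+ .
\]
We bound three terms.
\begin{enumerate}
\item \emph{The tail.} By \eqref{eq:mgf}, $\E(|q_Q|-L)_+\lesssim e^{-L/4}=\eta$. These functions are $1$-Lipschitz images of members of $\mathcal F$. So also $\E\sup_Q\E_m(|q_Q|-L)_+\lesssim\eta$.
\item \emph{The normalizer.} The function $w_M-1$ is a $1$-Lipschitz image of $q_M\in\mathcal F$. So $\E\sup_M|(\E_m-\E)w_M|\lesssim\eta$.
\item \emph{The clipped term.} The map $(a,b)\mapsto e^{-a_+/2}\,\mathrm{clip}(b)$ is $O(L)$-Lipschitz. So $\E\sup_{M,Q}|(\E_m-\E)[w_M\,\mathrm{clip}(q_Q)]|\lesssim L\eta$.
\end{enumerate}
Since $L\eta=O(\eps)$, this proves \eqref{eq:goal}.

\paragraph{Case (b).}
It suffices to treat $\cK=\cK_{\max}$. Substitute $x=\Sigma^{1/2}\xi$ and replace $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$. Since $\|\Sigma^{1/2}E\Sigma^{1/2}\|_\cK\le\|E\|_\op$, we may assume $\Sigma=I$. Then $\cK=\{M\succeq0:\tr M\le1\}$, the norm $\|\cdot\|_\cK$ is the operator norm, and we need only consider $Q=vv^\top$ with $\|v\|_2\le1$.

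By Fact~\ref{fact:kl}, the bounds of case (a) hold with $\eta=\Theta(\sqrt{d/m})=O(\eps)$ and $L=4\log(1/\eta)$. It remains to remove the factor $L$ from the clipped term. We use the identity
\[
w_M(x)=\E_{u\sim\cN(0,M)}\cos(u^\top x).
\]
Let $f_{u,v}(x)=\cos(u^\top x)\,\mathrm{clip}((v^\top x)^2)$. Let $Z_j$ be the supremum of $|(\E_m-\E)f_{u,v}|$ over $\|u\|_2\le j$ and $\|v\|_2\le1$. Suppose that $(u,v)$ and $(u',v')$ are at distance $\delta$. We have
\[
|f_{u,v}-f_{u',v'}|\le|(u-u')^\top x|\,\mathrm{clip}((v^\top x)^2)+|(v-v')^\top x|\,|(v+v')^\top x| .
\]
It follows that $\E|f_{u,v}-f_{u',v'}|^\ell\le\ell!\,(C\delta)^2(CL\delta)^{\ell-2}$ for all integers $\ell\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|(\E_m-\E)(f_{u,v}-f_{u',v'})|\lesssim\delta\big(\sqrt{t/m}+Lt/m\big).
\]
The index set has a $j2^{-i}$-net of size $e^{O(d(i+1))}$ for each $i\ge0$. Chaining along these nets, starting from $f_{0,0}=0$, gives
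\[
\E Z_j\lesssim\sum_{i\ge0}j2^{-i}\Big(\sqrt{\frac{d(i+1)}m}+\frac{Ld(i+1)}m\Big)\lesssim j(\eta+L\eta^2)\lesssim j\eta .
\]
If $\tr M\le1$, then $u\sim\cN(0,M)$ satisfies $\Pr[\|u\|_2\ge j-1]\le\sqrt2e^{-(j-1)^2/4}$, as in \eqref{eq:mgf}. Therefore
\[
\E\sup_{M,v}\big|(\E_m-\E)[w_M\,\mathrm{clip}((v^\top x)^2)]\big|\le\sum_{j\ge1}\sqrt2\,e^{-(j-1)^2/4}\,\E Z_j\lesssim\eta .
\]
This proves \eqref{eq:goal}. \qed

\end{document}
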